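# On the exact error of power penalty methods for American options and order barriers for penalized obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The power penalty method with parameter $\lambda$ and exponent $1/k$ approximates an American option price with an error $O(\lambda^{-k})$. We determine the leading term of this error in the continuation region, before discretization, for the Black–Scholes model with any number of assets. The payoff is bounded and Lipschitz, satisfies a one-sided bound that excludes concave kinks, and is smooth near the exercise region. No regularity of the exercise boundary is assumed. For basket puts without dividends an explicit correction removes the leading term, and for one asset the remaining error is $O(\lambda^{-3k/2}\log^2\lambda)$. We then consider stationary obstacle problems with smooth free boundaries and penalty terms $\pi(u/\varepsilon)$, where the fixed function $\pi$ vanishes for large arguments and has a single, nondegenerate equilibrium. The largest possible order in $\varepsilon$ in the continuation region is $1$ for penalties that act only on violations of the constraint, $3/2$ for nonnegative penalties, and $5/2$ without a sign condition. All three orders are attained.

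**Keywords** American option pricing · Linear complementarity problem · Penalized equations · Free boundary · Order barrier

**Mathematics Subject Classification** 35R35 · 60G40 · 65K15 · 91G60

## 1 Introduction

Penalization is a standard way of handling the early exercise constraint of an American option. Consider the nondegenerate Black–Scholes model with $d$ assets. After a linear change of the log-prices, the pricing operator is $\mathcal L=\partial_t+\Delta+\mu\cdot\nabla-r$, with $\mu\in\mathbb R^d$ and $r\ge0$. The price $V$ of an option with payoff $g$ solves, in $Q=(0,T)\times\mathbb R^d$,

$$V\ge g,\qquad \mathcal LV\le0,\qquad (V-g)\,\mathcal LV=0,\qquad V(T,\cdot)=g(T,\cdot).\tag{1.1}$$

The power penalty method of Wang, Yang and Teo [14] replaces (1.1) by

$$\mathcal LV_\lambda+\lambda[g-V_\lambda]_+^{1/k}=0,\qquad V_\lambda(T,\cdot)=g(T,\cdot),\tag{1.2}$$

where $k\ge1$ is fixed and $\lambda\to\infty$.

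An error bound $O(\lambda^{-k/2})$ was obtained in [14]. Sun, Liu and Yang [13] proved the bound $O(\lambda^{-k})$ for discretizations with an M-matrix; see [11] for related systems. Much less is known about the error itself. For $k=1$, Dupuis and Wang [5] solved a one-dimensional perpetual problem explicitly. Howison, Reisinger and Witte [6], also for $k=1$, proved upper and lower bounds. They derived the leading correction for the put and the butterfly by formal matched asymptotics and proposed it as a basis for extrapolation.

In this paper we first identify the leading term for all $k$ and $d$. Let $f=-\mathcal Lg$, let $\tau$ be the first optimal exercise time, and let $Z_\tau$ be the exercise point. Under assumption (G) of Sect. 2, we prove that in the continuation region

$$\lim_{\lambda\to\infty}\lambda^k(V-V_\lambda)(t,x)=\frac1{k+1}\,\mathbb E_{t,x}\Big[e^{-r(\tau-t)}f(Z_\tau)^k;\ \tau<T,\ Z_\tau\text{ regular}\Big].\tag{1.3}$$

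The regular points are those where $f>0$ and the exercise region is asymptotically a half-space. The exercise boundary may have other points, and they contribute nothing.

We then ask how much any penalty term can achieve. The term in (1.2) is $\pi((V_\lambda-g)/\varepsilon)$ with $\pi(y)=[-y]_+^{1/k}$ and $\varepsilon=\lambda^{-k}$. Its slope where it balances $f$ is of size $1/\varepsilon$. In terms of this stiffness, (1.3) says that every power penalty is a first-order method. For stationary problems with smooth free boundaries, and for the profiles $\pi$ defined in Sect. 3, we find the largest possible orders in $\varepsilon$:

| Condition on $\pi$ | Largest order |
|---|---|
| $\pi=0$ on $[0,\infty)$ | $1$ |
| $\pi\ge0$ | $3/2$ |
| no sign condition | $5/2$ |

We call these order barriers, by analogy with [4]. Tuning a layer profile to cancel an error term is an idea known from phase-field models [8]. The last barrier shows that here this process must stop: once the moments that govern the error vanish, what remains is the integral of a square.

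Section 2 contains the proof of (1.3). The barriers are established in Sect. 3, and penalty terms that attain them are constructed in Sect. 4. Section 5 gives the corrected price for American puts. Throughout, $\delta=\sqrt\varepsilon$, and $c_0,c_1,C$ denote positive constants independent of $\varepsilon$.

## 2 Asymptotic properties of solutions of penalized equations

Write $z=(t,x)$ and $u=V-g$, and set

$$\mathcal E=\{z\in Q:u(z)=0\},\qquad \mathcal C=Q\setminus\mathcal E,\qquad \Gamma=\mathcal E\cap\overline{\mathcal C}.$$

Let $X$ be the diffusion generated by $\Delta+\mu\cdot\nabla$. Put $Z_s=(s,X_s)$ and $\tau=\inf\{s\ge t:u(Z_s)=0\}\le T$. We assume the following.

**(G)** The payoff $g$ is bounded and Lipschitz, and $-\mathcal Lg\le F$ in the sense of distributions for some constant $F>0$. In a neighbourhood of $\mathcal E$, the derivatives $\partial_tg$, $\nabla g$ and $D^2g$ are locally Hölder continuous.

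By the standard theory [1, 7], $V$ and $V_\lambda$ are bounded, continuous, and in $W^{2,1}_{p,\rm loc}(Q)$ for all finite $p$. In particular, Itô's formula applies to them. Moreover, $-\mathcal LV=f\mathbf 1_{\mathcal E}$ a.e., and $0\le f\le F$ on $\mathcal E$. Thus $\mathcal Lu=f\mathbf 1_{\{u>0\}}$ near $\mathcal E$.

With $\varepsilon=\lambda^{-k}$, the scaled error $w_\varepsilon=(V-V_\lambda)/\varepsilon$ satisfies

$$\varepsilon\mathcal Lw_\varepsilon=[w_\varepsilon-u/\varepsilon]_+^{1/k}-f\mathbf 1_{\mathcal E},\qquad w_\varepsilon(T,\cdot)=0.\tag{2.1}$$

The right-hand side is nonpositive where $w_\varepsilon<0$ and nonnegative where $w_\varepsilon>F^k$. The maximum principle gives

$$0\le w_\varepsilon\le F^k.\tag{2.2}$$

For $(s,y)\in\mathbb H=[0,\infty)\times\mathbb R^d$, put $u_{z,\rho}(s,y)=\rho^{-2}u(t+\rho^2s,x+\rho y)$. Convergence of these functions will mean locally uniform convergence on $\mathbb H$. The first lemma collects known facts.

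**Lemma 2.1** *Let $z_0\in\Gamma$ and $f_0=f(z_0)$. If $f_0>0$, then*

$$\sup_{[0,1]\times B_1}u_{z,\rho}\ge c_0\quad\text{for all }z\in\overline{\mathcal C}\text{ near }z_0\text{ and all small }\rho.\tag{2.3}$$

*In every case, one of the following holds.*

*(i) The point $z_0$ is singular: as $\rho\to0$, $u_{z_0,\rho}$ converges to a polynomial $P=\alpha s+\frac12y^TMy$, where $\alpha\ge0$, $M$ is positive semidefinite and $\alpha+\operatorname{tr}M=f_0$.*

*(ii) The point $z_0$ is regular: $f_0>0$, and near $z_0$ the set $\Gamma$ consists of regular points and is a continuous graph in a space direction. Whenever $z_j\in\Gamma$, $z_j\to z_0$ and $\rho_j\to0$, a subsequence of $u_{z_j,\rho_j}$ converges to $\frac12f_0[e\cdot y]_+^2$ for some unit vector $e$.*

*Proof* Inequality (2.3) is the usual nondegeneracy estimate, obtained by comparing $u_{z,\rho}$ with a small multiple of $s+|y|^2$. Passing to $e^{-rt}u(t,x+\mu t)$ and reversing time reduces $\mathcal L$ to the heat operator. For $f_0>0$, the alternative is then the blow-up classification of [2] in the form established for Dini continuous right-hand sides in [9, 10].

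For $f_0=0$ we show that (i) holds with $P=0$. Let $N(\rho)=\sup_{[0,1]\times B_1}u_{z_0,\rho}$ for $\rho\le\rho_0$. If $N(\rho)\not\to0$, there are $\rho_j\to0$ such that $N(\rho_j)\ge c_0$ and $N\le CN(\rho_j)$ on $[\rho_j,\rho_0]$. A subsequence of $u_{z_0,\rho_j}/N(\rho_j)$ converges to a nonzero, nonnegative solution of $(\partial_s+\Delta)h=0$ on $\mathbb H$ with $h(0,0)=0$. This contradicts the strong maximum principle. □

Let $\Sigma$ be the set of singular points at which $\alpha>0$ or $\operatorname{rank}M\ge3$.

**Lemma 2.2** *Let $z_0\in\Gamma$.*

*(i) If $z_0$ is regular, $z_\varepsilon\to z_0$ and $u(z_\varepsilon)=F^k\varepsilon$, then $w_\varepsilon(z_\varepsilon)\to f_0^k/(k+1)$.*

*(ii) If $z_0$ is singular and $z_0\notin\Sigma$, then $w_\varepsilon(z_0)\to0$.*

*Proof* It suffices to argue along subsequences. Suppose that $z'_\varepsilon\to z_0$ and $u_{z'_\varepsilon,\delta}\to u_\infty$. By (2.2) and interior estimates, the same rescalings of $V_\lambda-g$ converge along a subsequence to a function $Y$ with

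$$(\partial_s+\Delta)Y=f_0-[-Y]_+^{1/k},\qquad 0\le u_\infty-Y\le F^k\quad\text{on }\mathbb H.\tag{2.4}$$

The rescaled errors $w_\varepsilon$ converge to $u_\infty-Y$.

(i) Let $z'_\varepsilon$ be a nearest point of $\mathcal E$ to $z_\varepsilon$ on the same time slice, and let $\rho_\varepsilon$ be their distance. Then $z'_\varepsilon\in\Gamma$ and $z'_\varepsilon\to z_0$. Rescale first by $\rho_\varepsilon$. By (2.3), the unit ball around the limiting position of $z_\varepsilon$ lies in $\{e\cdot y\ge0\}$, so that position is $e$. Hence $u(z_\varepsilon)/\rho_\varepsilon^2\to f_0/2$ and $\rho_\varepsilon=O(\delta)$.

Now rescale by $\delta$. Then $u_\infty=\frac12f_0[e\cdot y]_+^2$, and $z_\varepsilon$ tends to a point where $u_\infty=F^k$. Let $U$ be the increasing solution on $\mathbb R$ of

$$\tfrac12U'^2=\int_{-f_0^k}^U\big(f_0-[-\zeta]_+^{1/k}\big)\,d\zeta,\qquad U(-\infty)=-f_0^k.$$

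For $U\ge0$ the integral equals $f_0\big(U+f_0^k/(k+1)\big)$. After a translation, therefore, $U(\sigma)=\frac12f_0\sigma^2-f_0^k/(k+1)$ for all $\sigma>0$ at which this expression is nonnegative.

The function $U(e\cdot y)$ solves the equation in (2.4), and $W=(Y-U(e\cdot y))^2$ is bounded. On $\{e\cdot y<0\}$, both $Y$ and $U$ lie in $[-F^k,0]$, where the slope of the nonlinearity is bounded below by a positive constant. Hence

$$(\partial_s+\Delta)W\ge c_0\mathbf 1_{\{e\cdot y<0\}}W.$$

Brownian motion spends infinite time in a half-space, so the Feynman–Kac formula gives $W=0$. Thus $u_\infty-Y=f_0^k/(k+1)$ wherever $u_\infty=F^k$.

(ii) Take $z'_\varepsilon=z_0$. Now $u_\infty=P=\frac12y^TMy$ with $\operatorname{rank}M\le2$. The bounded nonnegative function $W=P-Y$ solves $(\partial_s+\Delta)W=[W-P]_+^{1/k}$. Along Brownian paths, $W$ is a bounded submartingale. It therefore converges a.s., and $\int_0^\infty[W-P]_+^{1/k}ds<\infty$ a.s. By recurrence in dimensions at most two, the path spends infinite time in $\{P<\eta\}$ for every $\eta>0$. The limit of $W$ is thus zero, and so $W(0,0)=0$. □

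**Lemma 2.3** *For every $z\in\mathcal C$, almost surely $Z_\tau\notin\Sigma$.*

*Proof* Call $\mathcal B(z',\rho)=[t'-\rho^2,t'+\rho^2]\times\overline{B_\rho(x')}$ a box. Let $z'$ range over a compact subset of $\{t'>t\}$. For small $\rho$, the density of $X_{t'-2\rho^2}$ is uniformly bounded. The Gaussian maximal inequality then gives, for $R\ge0$,

$$\mathbb P_z\big(Z\text{ visits }\mathcal B(z',\rho),\ |X_{t'-2\rho^2}-x'|\ge R\rho\big)\le C\rho^de^{-c_0R^2}.\tag{2.5}$$

Let $z'\in\Sigma$ have polynomial $P$. Choose a group of variables as follows:

- (a) if $\operatorname{rank}M\ge3$, three coordinates $y_i$ whose principal submatrix is nonsingular;
- (b) if $\alpha>0$ and $M\ne0$, the variable $s$ and one $y_i$ with $M_{ii}>0$;
- (c) if $\alpha>0$ and $M=0$, the variable $s$ alone.

When the remaining variables vanish, $P$ is positive on $\mathbb H\setminus\{0\}$. By Lemma 2.1(i), there is therefore an integer $n$ with the following property. If $z''\in\mathcal E$, $t''\ge t'$ and $|z''-z'|<1/n$, then the parabolic length of the chosen components of $z''-z'$ is at most $n$ times that of the remaining ones.

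Split $\Sigma\cap\{t'>t\}$ into countably many pieces, relatively compact in $\{t'>t\}$, on each of which the group and $n$ are fixed and the diameter is below $1/n$. Ordering any two points of a piece by time shows that it is a Lipschitz graph, in the parabolic distance, over the remaining variables. Hence every subset of a piece is covered by $C\rho^{1-d}$ boxes centred in that subset in cases (a) and (b), and by $C\rho^{-d}$ such boxes in case (c). Taking $R=0$ in (2.5) and letting $\rho\to0$ settles (a) and (b).

In case (c), $u(t',x)=o(|x-x'|^2)$, and $\mathcal Lu\ge0$ near $z'$. The maximum principle gives $u=o(\rho^2)$ on $[t'-2\rho^2,t']\times B_{(R+1)\rho}(x')$ for each fixed $R$. By (2.3), for all small $\rho$,

$$\{t'-2\rho^2\}\times B_{R\rho}(x')\subset\mathcal E.\tag{2.6}$$

Let $\Sigma_l$ be the part of the piece on which (2.6) holds for all $\rho\le1/l$. A path that first meets $\mathcal E$ in a small box centred in $\Sigma_l$ must have avoided the set (2.6). By (2.5), the event $\{Z_\tau\in\Sigma_l\}$ has outer probability at most $Ce^{-c_0R^2}$. Let $l\to\infty$ and then $R\to\infty$. □

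**Theorem 2.1** *Assume (G) and let $k\ge1$. Then (1.3) holds at every point of $\mathcal C$. The convergence is locally uniform in $\mathcal C$, together with all derivatives.*

*Proof* Let $\Phi=f^k/(k+1)$ at regular points and $\Phi=0$ elsewhere, including at $t=T$. Fix $z\in\mathcal C$ and put

$$\tau_\varepsilon=\inf\{s\ge t:u(Z_s)\le F^k\varepsilon\}.$$

By continuity, $\tau_\varepsilon\uparrow\tau$, and $u(Z_{\tau_\varepsilon})=F^k\varepsilon$ for small $\varepsilon$. By (2.1) and (2.2), the bounded process $e^{-r(s-t)}w_\varepsilon(Z_s)$ is a martingale up to $\tau_\varepsilon$ and a submartingale up to $\tau$. Since $w_\varepsilon\ge0$, Lemma 2.2(i) and Fatou's lemma give

$$\liminf w_\varepsilon(z)\ge\mathbb E_z\big[e^{-r(\tau-t)}\Phi(Z_\tau)\big].$$

For the upper bound, take a compact set $\mathcal K\subset Q$ containing no singular point. Define the stopping time $\sigma_\varepsilon$ to be $\tau_\varepsilon$ if $Z_{\tau_\varepsilon}\in\mathcal K$, and $\tau$ otherwise.

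If $Z_\tau\in\operatorname{int}\mathcal K$, then eventually $\sigma_\varepsilon=\tau_\varepsilon$, and $w_\varepsilon(Z_{\sigma_\varepsilon})\to\Phi(Z_\tau)$. If $\tau=T$ or $Z_\tau$ is singular, then eventually $\sigma_\varepsilon=\tau$. In that case $w_\varepsilon(Z_\tau)\to0$ a.s., by the terminal condition and Lemmas 2.2(ii) and 2.3. Therefore

$$\limsup w_\varepsilon(z)\le\mathbb E_z\big[e^{-r(\tau-t)}\Phi(Z_\tau)\big]+F^k\,\mathbb P_z\big(Z_\tau\text{ regular},\ Z_\tau\notin\operatorname{int}\mathcal K\big).$$

The singular set is closed in $Q$, so the last probability tends to zero as $\mathcal K$ exhausts its complement. This proves (1.3).

On each compact subset of $\mathcal C$ we have $\mathcal Lw_\varepsilon=0$ for small $\varepsilon$. Interior estimates and (2.2) give the last assertion. □

*Remark 2.1* The restriction to regular points cannot be dropped. For $d=1$ and $g=-(T-t)x^2/(1+x^2)$, we have $V=V_\lambda=0$. The exercise region is the line $x=0$. It is reached with positive probability, and $f=2(T-t)>0$ on it.

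## 3 Order barriers for penalized equations

We now turn to stationary problems. Let $D\subset\mathbb R^d$ be a bounded smooth domain, and let $L=\sum a_{ij}\partial_{ij}+b\cdot\nabla-c$ be uniformly elliptic, with smooth coefficients and $c\ge0$. Consider

$$u\ge0,\qquad Lu=\mathbf 1_{\{u>0\}}\quad\text{in }D,\tag{3.1}$$

and its penalized form

$$Lu_\varepsilon=1-\pi(u_\varepsilon/\varepsilon)\quad\text{in }D,\qquad u_\varepsilon=u\quad\text{on }\partial D.\tag{3.2}$$

A perpetual option problem with $f>0$ takes the form (3.1) after division by $f$. Then (3.2) corresponds to the penalty term $f\,\pi((V-g)/\varepsilon)$.

We call (3.1) a *smooth problem* if $u=\frac12[v]_+^2$ for some $v\in C^\infty(\overline D)$ with $v>0$ on $\partial D$ and $\nabla v\ne0$ on $\{v=0\}$.

A continuous function $\pi$ is a *profile* if it vanishes on some half-line $[y_1,\infty)$, takes the value $1$ at exactly one point $y_0$, and is $C^1$ near $y_0$ with $\pi'(y_0)<0$. Neither a sign nor monotonicity is required.

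A profile has *order $q$* if, for every smooth problem and all small $\varepsilon$, (3.2) has a solution such that $u_\varepsilon-u=O(\varepsilon^q)$ locally uniformly in $\{u>0\}$.

Put $\beta=1-\pi$ and $B(y)=\int_{y_0}^y\beta$. There is a constant $\gamma$ with $B(y)=y+\gamma$ for $y\ge y_1$. Let $U$ be the increasing solution of $U'=\sqrt{2B(U)}$ on $\mathbb R$, and let $p=U'$. We fix the translation so that

$$p(s)=s,\qquad U(s)=\tfrac12s^2-\gamma\qquad\text{for }s\ge s_1:=\sqrt{2B(y_1)}.$$

Then $U''=\beta(U)$ and $U(s_1)=y_1$. As $s\to-\infty$ we have $p'/p\to\sqrt{\beta'(y_0)}$, so $U-y_0$, $p$ and $p'$ decay exponentially. Define the moments

$$m_j=\int_{\mathbb R}s^j\big(p(s)^2-[s]_+^2\big)\,ds,\qquad j=0,1,2.$$

The power penalty is a profile with $y_0=-1$, $y_1=0$ and $\gamma=1/(k+1)$.

Three test problems will suffice. For $j=0,1,2$, *test problem $j$* has $D=(-3,1)$, $Lu=u''+b(x)u'$ with $b(x)=x^j$, and contact set $[-2,0]$. Outside this set, $u$ solves $Lu=1$ with zero Cauchy data at $-2$ and at $0$. These are smooth problems.

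**Lemma 3.1** *Let $u_\varepsilon$ be any solutions of (3.2) for test problem $j$. There are numbers $\eta=\eta(\varepsilon)$ such that*

$$u_\varepsilon(\tfrac12)-u(\tfrac12)=(c_1+o(1))\,\varepsilon\eta,\qquad \eta=-\gamma+\delta^{j+1}(m_j+o(1)).\tag{3.3}$$

*Proof* At an interior minimum $\beta(u_\varepsilon/\varepsilon)\ge0$, so $u_\varepsilon\ge\varepsilon y_0$ for small $\varepsilon$. Uniqueness for the initial value problem excludes equality. Hence $0<Lu_\varepsilon\le C$, and $u_\varepsilon'\exp\int_0^xb$ is increasing. Every $C^1$ limit of $u_\varepsilon$ solves (3.1), so $u_\varepsilon\to u$ in $C^1$ by uniqueness. The set $\{u_\varepsilon\le\varepsilon y_1\}$ is an interval. Since $Lu_\varepsilon=1$ outside it, its endpoints tend to $-2$ and $0$.

Let $\bar u_\xi$ solve $L\bar u_\xi=1$ with zero Cauchy data at $\xi$. To the right of the interval,

$$u_\varepsilon=\bar u_\xi+\varepsilon\eta$$

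for some $\eta$ and some $\xi=\xi(\varepsilon)\to0$. With $\phi(x)=\int_0^x\exp(-\int_0^yb)\,dy$, we have $\bar u_\xi-\bar u_0=-\xi(\phi+o(1))$. The boundary condition at $1$ gives

$$\varepsilon\eta=\xi(\phi(1)+o(1)).\tag{3.4}$$

This proves the first formula in (3.3), with $c_1=1-\phi(\frac12)/\phi(1)$.

Put $x=\xi+\delta\sigma$, and regard $Y=u_\varepsilon/\varepsilon$, $\bar Y=\bar u_\xi/\varepsilon$ and $b$ as functions of $\sigma$. Then $Y''+\delta bY'=\beta(Y)$. Let $\sigma_*$ be the minimum point of $Y$, and let $\sigma_1>\sigma_*$ satisfy $Y(\sigma_1)=y_1$. On $[y_0,y_1]$, $\beta(y)$ is comparable to $y-y_0$. Comparison with exponentials gives

$$Y(\sigma_*)-y_0\le Ce^{-c_0/\delta},\qquad 0\le Y'(\sigma)\le Ce^{-c_0(\sigma_1-\sigma)}\quad\text{on }[\sigma_*,\sigma_1].\tag{3.5}$$

Multiplying the equation by $Y'$ and integrating, we get

$$B(Y)-\tfrac12Y'^2=B(Y(\sigma_*))+\delta\int_{\sigma_*}^\sigma bY'^2.\tag{3.6}$$

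The right-hand side is $O(\delta)$ on $[\sigma_*,\sigma_1]$, so $Y'(\sigma_1)\to s_1$. Also $Y'(\sigma_1)=\bar Y'(\sigma_1)=\sigma_1(1+o(1))$. Thus $\sigma_1\to s_1$, and (3.6) shows that $Y\to U$ in $C^1_{\rm loc}(-\infty,s_1)$.

In the same way, $\bar Y-\frac12\bar Y'^2=\delta\int_0^\sigma b\bar Y'^2$. Subtracting this from (3.6) at $\sigma_1$ yields

$$\eta+\gamma=B(Y(\sigma_*))+\delta\int_{\sigma_*}^{\sigma_1}bY'^2-\delta\int_0^{\sigma_1}b\bar Y'^2 .$$

In particular $\eta=O(1)$, so $\xi=O(\delta^2)$ by (3.4). Hence $b=\delta^j(\sigma+O(\delta))^j$. Dominated convergence, justified by (3.5), gives the second formula in (3.3). □

The numbers $\gamma,m_0,m_1,m_2$ can be adjusted by changing $\pi$. The next lemma shows what is left if they all vanish.

**Lemma 3.2** *Suppose that $\gamma=m_0=m_1=m_2=0$, and put $I(s)=\int_{-\infty}^sp^2$. Then, for test problem $0$,*

$$\limsup_{\varepsilon\to0}\frac{\eta}{\delta^3}\le-\frac12\int_{-\infty}^{s_1}\Big(\frac Ip-\frac{sp}3\Big)^2ds<0.\tag{3.7}$$

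*Proof* Here $b=1$, and $\eta\to0$ by Lemma 3.1. On $[\sigma_*,\sigma_1]$, introduce the variable $s\in[s_*,s_1]$ by $Y=U(s)$. Put

$$\omega=\frac1{p}\frac{dY}{d\sigma},\qquad G=\frac{p^2(1-\omega^2)}{2\delta}.$$

Then $\delta G$ is the left-hand side of (3.6). Consequently $G\ge0$, $0\le\omega\le1$ and $dG/ds=\omega p^2$. It follows that

$$\frac{dG}{ds}+\delta G=p^2-\tfrac12p^2(1-\omega)^2.\tag{3.8}$$

Define $\bar\omega$ and $\bar G$ on $(0,s_1]$ in the same way from the increasing branch of $\bar Y$, with $s^2/2$ and $s$ in place of $U$ and $p$. They satisfy the corresponding equation, and $\bar G(0+)=0$.

By (3.5), $G(s_*)$ and $I(s_*)$ are exponentially small. The moment conditions give $\int e^{\delta s}(p^2-[s]_+^2)\,ds=O(\delta^3)$. Integrating the two equations and subtracting, we obtain

$$e^{\delta s_1}(G-\bar G)(s_1)=\frac12\int_0^{s_1}e^{\delta s}s^2(1-\bar\omega)^2ds-\frac12\int_{s_*}^{s_1}e^{\delta s}p^2(1-\omega)^2ds+O(\delta^3).\tag{3.9}$$

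Since $0\le G\le I+o(1)$, we have $\omega\to1$ pointwise, and then $G\to I$. Therefore

$$\frac{1-\omega}{\delta}=\frac{2G}{p^2(1+\omega)}\to\frac I{p^2}.$$

Likewise $(1-\bar\omega)/\delta\to s/3$, and this quotient is at most $2s/3$.

Let $E(y)$ be the value of $\frac12\bar Y'^2$ where $\bar Y=y$. Then $E'=1+O(\delta)$ near $y_1$. Since $B(y_1)=y_1$,

$$\delta(G-\bar G)(s_1)=E(y_1)-E(y_1-\eta)=\eta(1+O(\delta)).$$

Apply dominated convergence to the first integral in (3.9) and Fatou's lemma to the second. This gives

$$\limsup\frac\eta{\delta^3}\le\frac12\Big(\frac{s_1^5}{45}-\int_{-\infty}^{s_1}\frac{I^2}{p^2}\,ds\Big).$$

Finally, $m_0=m_2=0$ means that $I(s_1)=s_1^3/3$ and $\int_{-\infty}^{s_1}s^2p^2=s_1^5/5$. Integration by parts gives $\int_{-\infty}^{s_1}sI=s_1^5/15$. Hence

$$\int_{-\infty}^{s_1}\Big(\frac Ip-\frac{sp}3\Big)^2ds=\int_{-\infty}^{s_1}\frac{I^2}{p^2}\,ds-\frac{s_1^5}{45}.$$

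The integrand on the left is strictly positive for $s\le0$. □

**Theorem 3.1** *Let $\pi$ be a profile. Put $q=1$ if $\pi=0$ on $[0,\infty)$. Otherwise put $q=3/2$ if $\pi\ge0$, and $q=5/2$ in all remaining cases. For at least one of the three test problems, every solution of (3.2) satisfies*

$$|u_\varepsilon(\tfrac12)-u(\tfrac12)|\ge c_0\,\varepsilon^q$$

*for all small $\varepsilon$. In particular, $\pi$ has no order greater than $q$.*

*Proof* If $\gamma\ne0$, Lemma 3.1 gives an error of exact order $\varepsilon$. This covers the first case, where $\gamma=B(0)>0$.

If $\gamma=0$ and $m_j\ne0$, test problem $j$ has an error of exact order $\varepsilon^{(3+j)/2}$. When $\pi\ge0$, we have $p'\le1$, so $p\ge[s]_+$, strictly for $s\le0$. Thus $m_0>0$, which covers the second case.

If all four numbers vanish, apply Lemma 3.2. □

## 4 The construction of penalty terms of maximal order

Write $L_0=L+c$ and $|\nabla v|_a^2=\sum a_{ij}\partial_iv\,\partial_jv$. We begin with a local estimate for monotone profiles. It is stated in parabolic form for use in Sect. 5.

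**Lemma 4.1** *Let $\pi$ be a nonincreasing profile, let $\delta\le\ell\le1$, and let $z_0=(t_0,x_0)$. On $[t_0,t_0+\ell^2]\times B_\ell(x_0)$, suppose that $(\partial_t+L)u_\varepsilon=\beta(u_\varepsilon/\varepsilon)$. Suppose also that $v\in W^{2,1}_\infty$ satisfies $(\partial_t+L)(v^2/2)=1$ where $v>0$, and that*

$$|v|\le M\ell,\qquad |(\partial_t+L_0)v|\le \frac M\ell,\qquad \big||\nabla v|_a^2-1\big|\le\min\Big\{\frac12,\frac{M|v|}\ell\Big\},\qquad \big|u_\varepsilon-\tfrac12[v]_+^2\big|\le M\varepsilon .$$

*If $|v(z_0)|\le M\delta$, then*

$$\big|u_\varepsilon(z_0)-\varepsilon U(v(z_0)/\delta)\big|\le C\varepsilon\delta/\ell,$$

*where $C$ depends only on $M$, $\pi$ and $L$.*

*Proof* Put $s=v/\delta$ and $e=u_\varepsilon/\varepsilon-U(s)$. Then $|e|\le M'$ for a constant $M'$, and

$$\varepsilon(\partial_t+L)e=\beta(U+e)-\beta(U)-R,\qquad R=p'(|\nabla v|_a^2-1)+\delta p\,(\partial_t+L_0)v-\varepsilon cU.$$

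For $s\le s_1$ we have $|R|\le C\delta/\ell$. For $s\ge s_1$ we have $R=\varepsilon c\gamma$. The quotient $(\beta(U+e)-\beta(U))/e$ is nonnegative. Since $\beta'(y_0)>0$, it is at least some $c_0$ on $\{s\le s_0\}$, for a suitable $s_0\le0$.

Define $\psi'$ on $[s_0\delta,M\ell]$ by

$$\tfrac12\psi''+\frac M\ell\psi'=-\frac1{\ell^2}-\frac1{\delta\ell}\mathbf 1_{\{v\le s_1\delta\}},\qquad\psi'(M\ell)=0.$$

Then $\psi''\le0$ and $0\le\psi'\le C/\ell$. Continue $\psi'$ linearly to zero at $(s_0-1)\delta$, and let $\psi=A_1\delta/\ell$ to the left of that point. If $A_1$ is large, then

$$(\partial_t+L)\psi(v)-\frac{c_0}\varepsilon\mathbf 1_{\{s\le s_0\}}\psi(v)\le-\frac1{\ell^2}-\frac1{\delta\ell}\mathbf 1_{\{s\le s_1\}}.$$

For large $A_2$, the function

$$W=M'\ell^{-2}\big(|x-x_0|^2+t-t_0\big)+A_2\psi(v)$$

therefore satisfies $\varepsilon(\partial_t+L)W\le c_0\mathbf 1_{\{s\le s_0\}}W-|R|$. It dominates $|e|$ on the lateral and terminal boundary. The maximum principle gives $|e|\le W$, and $W(z_0)\le C\delta/\ell$. □

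**Theorem 4.1** *Every nonincreasing profile has order $1$. If $\gamma=0$, it has order $3/2$. In particular, for every $k\ge1$, the shifted power penalty $\pi(y)=\big[\frac1{k+1}-y\big]_+^{1/k}$ has order $3/2$.*

*Proof* By monotonicity, (3.2) has a unique solution. Let $C_0=\max\{|y_0|,|y_1|\}$. Where $u_\varepsilon-u>C_0\varepsilon$, we have $Lu_\varepsilon=1\ge Lu$. Where $u-u_\varepsilon>C_0\varepsilon$, either $u>0$ or $u_\varepsilon<\varepsilon y_0$, and in both cases $Lu\ge Lu_\varepsilon$. Hence $|u-u_\varepsilon|\le C_0\varepsilon$.

Now let $\gamma=0$. Choose $s_2\ge s_1$ so large that $L(u-u_\varepsilon)=0$ on $\{v>s_2\delta\}$. Equation (3.1) gives $|\nabla v|_a=1$ on $\{v=0\}$. Lemma 4.1 therefore applies with a small fixed $\ell$ and shows that $u-u_\varepsilon=O(\varepsilon^{3/2})$ on $\{v=s_2\delta\}$. The maximum principle extends this bound to $\{v>s_2\delta\}$.

Replacing $\pi$ by $\pi(\cdot-\gamma)$ makes $\gamma$ vanish, which gives the last statement. □

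To go beyond order $3/2$, the penalty must change sign. We construct it through its layer $U$.

**Lemma 4.2** *There is a globally Lipschitz $C^\infty$ profile, affine on a half-line containing $y_0$ in its interior, with $y_1=s_1=2$ and $y_0=\gamma=m_0=m_1=0$.*

*Proof* Take a smooth $p_0$ with $p_0'>0$, equal to $e^s$ for $s\le-1$ and to $s$ for $s\ge1$. Take $\chi_0,\chi_1,\chi_2\in C_c^\infty(1,2)$ such that $(\int s^i\chi_j\,ds)_{i,j=0}^2$ is the identity matrix. For $0<\theta<1$, put

$$p(s)=\theta p_0(s/\theta)+\sum_{j=0}^2\kappa_j\chi_j(s).$$

The vector $\big(\int(p-[s]_+),\,m_0,\,m_1\big)$ is the sum of two terms. One depends only on $\theta$ and is $O(\theta^2)$. The other is a polynomial in $\kappa$ of the form $(\kappa_0,2\kappa_1,2\kappa_2)+O(|\kappa|^2)$. By the inverse function theorem, for small $\theta$ the sum vanishes at some $\kappa=O(\theta^2)$. For this choice $p'>0$.

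Set $U(s)=\int_{-\infty}^sp$, so that $U=s^2/2$ for $s\ge2$. Define $\beta$ on $(0,\infty)$ by $\beta(U(s))=p'(s)$. Then $\beta>0$, $\beta=1$ on $[2,\infty)$, and $\beta(y)=y/\theta^2$ for small $y$. Extend $\beta$ to $y\le0$ by the last formula, and put $\pi=1-\beta$. □

**Theorem 4.2** *The profile of Lemma 4.2 has order $5/2$. More precisely, for every smooth problem in any dimension and all small $\varepsilon$, (3.2) has a solution with $|u_\varepsilon-u|\le C\varepsilon^{5/2}$ on $\{u\ge2\varepsilon\}$.*

*Proof* The proof has two parts. We first construct an approximate solution.

Put $H=L_0v$. Since $L(v^2/2)=1$ on $\{v\ge0\}$,

$$|\nabla v|_a^2=1-vH+\tfrac12cv^2+O([-v]_+^3)\quad\text{on }\overline D.$$

Let $s=v/\delta$. For smooth functions $h(x)$ and $\varphi(s)$,

$$\varepsilon L(h\varphi)=h\varphi''|\nabla v|_a^2+\delta\varphi'\Big(hH+2\sum a_{ij}\partial_ih\,\partial_jv\Big)+\delta^2\varphi Lh.\tag{4.1}$$

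Let $\mathcal S$ consist of the smooth functions of $s$ that vanish for $s\ge2$ and decay exponentially, with all derivatives, at $-\infty$. The operator $\mathcal M\varphi=\varphi''-\beta'(U)\varphi$ satisfies $\mathcal M(p\zeta)=(p^2\zeta')'/p$. Two integrations show that $\mathcal M\varphi=R$ has a solution in $\mathcal S$ whenever $R\in\mathcal S$ and $\int pR=0$.

Put $\Theta(s)=\int_{-\infty}^s(p^2-[\,\cdot\,]_+^2)$. Since $m_0=0$, it vanishes for $s\ge2$. The primitive of $p(sp'-p)$ that vanishes at $-\infty$ is $\frac12(s\Theta'-3\Theta)$. Hence there is $U_1=p\zeta\in\mathcal S$ with

$$\mathcal MU_1=sp'-p,\qquad p^2\zeta'=\tfrac12(s\Theta'-3\Theta).$$

Insert $\varepsilon(U+\delta HU_1)$ into $Lu_\varepsilon-\beta(u_\varepsilon/\varepsilon)$. By (4.1), the terms of order $1$ and $\delta$ cancel. The coefficient of $\delta^2$ is $\sum_{i=1}^3H_iR_i$, where

$$\begin{aligned}
H_1&=2\textstyle\sum a_{ij}\partial_iH\,\partial_jv, & R_1&=U_1',\\
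H_2&=H^2, & R_2&=U_1'-sU_1''-\tfrac12\beta''(U)U_1^2,\\
H_3&=c, & R_3&=\tfrac12s^2p'-U.
\end{aligned}$$

All three $R_i$ belong to $\mathcal S$, and all are orthogonal to $p$. Indeed, $\int s\Theta'=-\int\Theta=m_1$, so

$$\int pR_1=\tfrac12\int p^2\zeta'=m_1=0.$$

Next, integration by parts and the equation for $U_1$ give

$$-\int spU_1''=\int(p+sp')U_1',\qquad -\tfrac12\int p\beta''(U)U_1^2=\int\beta'(U)U_1U_1'=\int(p-sp')U_1'.$$

Thus $\int pR_2=3\int pU_1'=0$. Finally,

$$\int pR_3=\Big[\tfrac14s^2p^2-\tfrac12U^2\Big]_{s=2}-\tfrac12\int_{-\infty}^2sp^2=-\tfrac12m_1=0.$$

Choose $\varphi_i\in\mathcal S$ with $\mathcal M\varphi_i=-R_i$, and put

$$\tilde u=\varepsilon\Big(U+\delta HU_1+\delta^2\sum_iH_i\varphi_i\Big).$$

Then $\tilde u=u$ on $\{s\ge2\}$, and

$$|L\tilde u-\beta(\tilde u/\varepsilon)|\le C\delta^3\mathbf 1_{\{s<2\}}.\tag{4.2}$$

We now find an exact solution near $\tilde u$. Define

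$$\Psi(s)=p(s)\Big(\frac32+\int_s^3\frac U{p^2}\Big)\quad(s\le3),\qquad\Psi(s)=\Psi(3)\quad(s\ge3).$$

Then $\Psi>0$, $\Psi'(3)=0$, and $\mathcal M\Psi=-1$ for $s<3$. Near $-\infty$, $\Psi$ is a constant plus a decaying exponential. By (4.1),

$$\varepsilon L\Psi-\beta'(U)\Psi\le-1+C\delta\quad(s<3),\qquad L\Psi\le0\quad(s>3).$$

Let $u^\pm=\tilde u\pm A\delta^5\Psi$, and fix $A$ large. On $\{s<3\}$, (4.2) and Taylor's formula give, for small $\delta$,

$$\pm\big(Lu^\pm-\beta(u^\pm/\varepsilon)\big)\le C\delta^3+A\delta^3(-1+C\delta+CA\delta^3)\le0 .$$

On $\{s>3\}$ we have $\beta(u^\pm/\varepsilon)=1$, and the same signs hold. Thus $u^-\le u^+$ are a lower and an upper solution of (3.2) in $W^{2,\infty}(D)$. Since $\beta$ is Lipschitz, monotone iteration [12] yields a solution between them. □

*Remark 4.1* The profile in Theorem 4.2 is not monotone, and uniqueness for (3.2) is not claimed for it. The lower bounds of Theorem 3.1 apply to all solutions.

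## 5 Applications to American put options

Let $r>0$, suppose that the assets pay no dividends, and take

$$g=[K-\omega\cdot S]_+,\qquad K>0,\quad \omega_i>0,$$

where $S$ is the vector of asset prices. For $d=1$ this is the problem considered in [13]. Define the corrected price

$$\widehat V_\lambda=V_\lambda+\frac1{k+1}\Big(\frac{rK}\lambda\Big)^k\,\frac{V_\lambda-S\cdot\nabla_SV_\lambda}K .\tag{5.1}$$

It uses only the penalized price and its deltas.

### 5.1 Basket puts

**Theorem 5.1** *For every $d\ge1$ and $k\ge1$, $V-\widehat V_\lambda=o(\lambda^{-k})$ locally uniformly in $\mathcal C$.*

*Proof* Since $V>0$ in $Q$, we have $\mathcal E\subset\{g>0\}$. Thus (G) holds with $f=F=rK$.

The sections $\{S:V(t,S)\le K-\omega\cdot S\}$ of $\mathcal E$ are convex and increase with $t$. They have interior points. Indeed, $g\le\sum_i[K/d-\omega_iS_i]_+$, and each of these single-asset puts is exercised when $S_i$ is small. At a singular point, the polynomial $P$ would therefore vanish on an open set. This contradicts $\alpha+\operatorname{tr}M=rK$. Hence all points of $\Gamma$ are regular, and Theorem 2.1 gives

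$$\lambda^k(V-V_\lambda)\to\frac{(rK)^k}{k+1}\,h,\qquad h(z)=\mathbb E_z\big[e^{-r(\tau-t)};\tau<T\big].$$

On $\{g>0\}$ we have $\mathcal Lu\ge0$ and $u(T,\cdot)=0$, so $u=o(T-t)$ locally uniformly there. The comparison behind (2.3) then forces $u=0$ near maturity on each compact subset of $\{g>0\}$. The payoff thus vanishes on $\{\tau=T\}$.

For another strike $K'$, exercising at $\tau$ on $\{\tau<T\}$ is worth at least $V+(K'-K)h$. The price is homogeneous of degree one in $(S,K)$ and smooth in $\mathcal C$. Consequently

$$h=\partial_KV=(V-S\cdot\nabla_SV)/K .$$

By Theorem 2.1, replacing $V$ by $V_\lambda$ in this expression changes it by $O(\lambda^{-k})$, locally uniformly. □

### 5.2 The put on one asset

**Theorem 5.2** *For $d=1$ and $k\ge1$, $V-\widehat V_\lambda=O(\lambda^{-3k/2}\log^2\lambda)$ locally uniformly in $\mathcal C$.*

*Proof* Take $\omega=1$ and $x=\sqrt2\,\sigma^{-1}\log(S/K)$, where $\sigma$ is the volatility. In this proof we use the normalization

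$$u=\frac{V-K+S}{rK},\qquad u_\varepsilon=\frac{V_\lambda-K+S}{rK},\qquad \varepsilon=\frac{(rK)^{k-1}}{\lambda^k},\qquad w=\frac{u-u_\varepsilon}\varepsilon\in[0,1].$$

Then $\mathcal Lu=\mathbf 1_{\{u>0\}}$. Since $V_\lambda\ge0$, also $\mathcal Lu_\varepsilon=1-[-u_\varepsilon/\varepsilon]_+^{1/k}$. By the preceding proof, it suffices to show that $w-h/(k+1)=O(\delta\log^2\varepsilon)$.

Write $\theta=T-t$, $\Lambda(\theta)=\log(eT/\theta)$ and $\rho(\theta)=\sqrt{\theta/\Lambda(\theta)}$. The exercise region is $\{x\le x^*(t)\}$, where $x^*$ is negative, continuous and nondecreasing. By [3],

$$\frac{x^*(t)^2}{4\theta}=\frac12\log\frac1\theta+O(1)\qquad(\theta\to0).\tag{5.2}$$

We first bound $u_t$. Since $\mathcal L(V-g)$ is bounded below by a negative multiple of the Dirac mass at $x=0$, the function $\nu^{-1}(V-g)(T-\nu,\cdot)$ is at most a constant times an approximate identity at $0$. The nonnegative difference $u(\cdot-\nu,\cdot)-u$ is a subsolution for $\mathcal L$. It vanishes on $[t,T]\times(-\infty,x^*(t-\nu)]$. Letting $\nu\to0$, we bound $-u_t(t,x)$ by a constant times the transition density from $x$ to $0$, in time $\theta$, of $X$ killed at the level $x^*(t)$.

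Put $y=x-x^*(t)$. The reflection principle and (5.2) now give

$$0\le-u_t\le C\theta^{-3/2}|x^*(t)|\,y\,e^{-x^2/(4\theta)}\le C\,\frac y{\rho(\theta)}\qquad(0<y\le\rho(\theta)).$$

In this range, integrating $u_{xx}=1-u_t-\mu u_x+ru$ from the boundary gives

$$u_x=y\,(1+O(y/\rho)),\qquad u=\tfrac12y^2\,(1+O(y/\rho)).$$

Let $v=\sqrt{2u}$ for $y>0$ and $v=y$ for $y\le0$. For small positive $y/\rho$,

$$v_x=1+O(y/\rho),\qquad v_t=O(1/\rho),\qquad (\mathcal L+r)v=\frac{1-v_x^2+ru}{v}=O(1/\rho).$$

The bound on $v_t$ shows that $x^*$ is locally Lipschitz with derivative $O(1/\rho)$. Hence $(\mathcal L+r)v=O(1/\rho)$ for $y<0$ as well.

Consider a point $z_0$ with $u(z_0)=\varepsilon$. Put $\ell=c_0\rho(\theta)$ with $c_0$ small, and suppose that $\ell\ge2\delta$. Since $u$ is nondecreasing in $x$, we have $y\le2\delta$ at $z_0$. Lemma 4.1 applies with a fixed $M$ and gives $|w(z_0)-1/(k+1)|\le C\delta/\rho(\theta)$. Since $x^*$ is nondecreasing, $\tau$ is at most the hitting time of the level $x^*(t_0)$. Therefore $1-h(z_0)\le C\delta/\sqrt\theta$. We conclude that

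$$\Big|w-\frac h{k+1}\Big|\le C\min\Big\{1,\frac\delta{\rho(\theta)}\Big\}\quad\text{on }\{u=\varepsilon\},\tag{5.3}$$

the case $\ell<2\delta$ being trivial.

Fix $z$ in a compact subset of $\mathcal C$, and let $\tau_\varepsilon$ be the first time at which $u(Z_s)\le\varepsilon$, capped at $T$. Both $w(z)$ and $h(z)$ are the expectations, over $\{\tau_\varepsilon<T\}$, of their discounted values at $Z_{\tau_\varepsilon}$.

Since $u\ge[S-K]_+/(rK)$, the set $\{u\le\varepsilon\}$ lies in $\{x\le C\varepsilon\}$. On the event $\{T-\theta\le\tau_\varepsilon<T\}$, the path is above $x^*(T-\theta)$ at time $T-\theta$ and then visits $\{x\le C\varepsilon\}$. For $\theta\ge\varepsilon$, the probability of this event is therefore at most

$$C\big(|x^*(T-\theta)|+\sqrt\theta+\varepsilon\big)\le C\sqrt{\theta\Lambda(\theta)}.$$

Split the expectation of (5.3) at the $O(|\log\varepsilon|)$ values $\theta_j=2^j\varepsilon\le T$. We obtain

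$$\Big|w(z)-\frac{h(z)}{k+1}\Big|\le C\sqrt{\varepsilon\Lambda(\varepsilon)}+C\sum_j\frac{\delta\sqrt{\theta_j\Lambda(\theta_j)}}{\rho(\theta_j)}\le C\delta\log^2\varepsilon .\qquad\square$$

*Remark 5.1* These results concern the equations before discretization. The factor $1/(k+1)$ is produced by a layer of width $O(\lambda^{-k/2})$, so (5.1) is intended for meshes that resolve this layer. The limit $\lambda\to\infty$ on a fixed mesh, studied in [13], is a different regime.
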